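# A Complete Recoverability Criterion for Discrete Data Blurred by Known Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical methods for data missing not at random rely on cases in which a variable is seen exactly. Coarsened and mismeasured data may have no such cases. We consider missingness graphs, possibly with hidden variables, in which each indicator selects one of several known channels, and these channels together determine the distribution of their input. State spaces are finite and mechanisms are positive. We give a graphical criterion and an algorithm for recovering the joint distribution, and more generally the response of a set of variables to an intervention on all the others. The algorithm is sound for all such channels. It is complete whenever no single channel determines the probability of any value: if the algorithm fails, recovery is impossible once each coarsened variable consists of sufficiently many items recorded by those channels. This remains so even if every mechanism but one is known. For deterministic coarsening, the condition says only that no value is ever reported exactly, so it excludes ordinary missingness. Deciding the criterion is NP-complete, even without hidden variables, and takes polynomial time when the substantive variables form a complete DAG.

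## 1 INTRODUCTION

Shpitser, Mohan and Pearl [16] treat a missingness indicator as a treatment, and the recorded value of a variable as the response to it. This view led them to an algorithm for recovering a joint distribution, modeled on the **ID** algorithm for causal effects [17, 20]. They asked for a completeness theorem like the one known for **ID**, proved through a family of graphical obstructions. They also suggested that their approach should extend to coarsening and measurement error, if each value of the indicator is tied to a known relationship between a variable and its proxy.

This extension is easy only if some value of the indicator loses no information. Suppose instead that a respondent reports which of several groups of categories contains the true answer. The grouping varies between respondents, for reasons that may depend on other coarsened variables. Then there may be no complete cases to reweight. As we will see, the joint distribution can fail to be recoverable in a two-variable graph that poses no difficulty for missing data, even when the coarsening mechanism is known.

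We give a complete theory for this setting. We call a family of known channels an *instrument*. It is *informative* if its channels together determine the input distribution, and *blurring* if no single channel determines the probability of any value. For finite state spaces, positive mechanisms and proxies without children, we prove the following.

- The two operations of **ID**, together with one inversion rule, give an algorithm that is sound for all informative instruments.
- The algorithm is complete for every informative blurring instrument, provided variables may consist of arbitrarily many items recorded by it. All these instruments therefore have the same recoverable graphs. Besides the hedges of [17], one new obstruction is needed, which we call a *knot*.
- Recoverability in this sense is NP-complete. It is decidable in polynomial time when the substantive variables form a complete DAG.

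The graph on the substantive variables is arbitrary, and hidden variables and edges between indicators are allowed. We do not settle completeness for ordinary missing data, whose instrument is not blurring.

Section 2 fixes notation and section 3 defines the model. Section 4 gives examples and reviews earlier work. Section 5 presents the algorithm and proves it sound, and section 6 proves it complete. Section 7 treats complexity. Section 8 discusses the scope of the results.

## 2 PRELIMINARIES

We write variables in capitals, values in lower case, and sets of variables in bold. All state spaces are finite. Sums of bits are taken modulo 2.

### 2.1 GRAPH THEORY AND NOTATION

Let $\mathcal G$ be an acyclic directed mixed graph on $\mathbf V$. For $\mathbf C\subseteq\mathbf V$, let $\mathcal G[\mathbf C]$ be the induced subgraph, and let $\mathrm{fa}_{\mathcal G}(\mathbf C)$ consist of $\mathbf C$ and all its parents in $\mathcal G$. The *districts* of a graph are the components of its bidirected part. A set $\mathbf C$ is *connected* if $\mathcal G[\mathbf C]$ has exactly one district.

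The *latent projection* of a graph onto a subset of its vertices has two kinds of edges. It has $W\to W'$ if a directed path leads from $W$ to $W'$ through omitted vertices. It has $W\leftrightarrow W'$ if a collider-free path through omitted vertices has arrowheads at both $W$ and $W'$.

A *model* for $\mathcal G$ is a Bayesian network on $\mathbf V\cup\mathbf U$ whose DAG has latent projection $\mathcal G$. We require the mechanism $p(w\mid \mathrm{pa}(W))$ of every $W\in\mathbf V$ to be strictly positive.

### 2.2 KERNELS

For $\mathbf C\subseteq\mathbf V$, define

$$Q[\mathbf C]=\sum_{\mathbf u}\prod_{W\in\mathbf C\cup\mathbf U}p(w\mid\mathrm{pa}(W)).$$

In a causal model this is $p(\mathbf c\mid \mathrm{do}(\mathbf v\setminus\mathbf c))$, but the definition needs no causal reading. The following facts are due to Tian and Pearl [20].

**Lemma 1** *The kernel $Q[\mathbf C]$ is positive and depends only on $\mathrm{fa}_{\mathcal G}(\mathbf C)$. Moreover:*

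*(a) If $W\in\mathbf C$ has no child in $\mathbf C$, then $\sum_wQ[\mathbf C]=Q[\mathbf C\setminus\{W\}]$.*

*(b) $Q[\mathbf C]$ is the product of $Q[\mathbf D]$ over the districts $\mathbf D$ of $\mathcal G[\mathbf C]$. Fix a topological order. For $W\in\mathbf D$, the conditional distribution under $Q[\mathbf C]$ of $W$ given its predecessors in $\mathbf C$ depends only on $\mathrm{fa}_{\mathcal G}(\mathbf D)$. The product of these conditionals over $W\in\mathbf D$ is $Q[\mathbf D]$.*

## 3 COARSENING GRAPHS AND COARSENING MODELS

**Definition 1 (instrument)** *An* instrument *$K$ is a known conditional distribution $K(s\mid x,r)$ of a report $s$ given a value $x$ and a* mode *$r$. There are at least two values. Let $K_r$ be the linear map $(K_r\xi)(s)=\sum_xK(s\mid x,r)\xi(x)$. The instrument is*

- informative *if $\bigcap_r\ker K_r=\{0\}$;*
- blurring *if, for all $r$ and $x$, some $\xi\in\ker K_r$ has $\xi(x)\ne0$.*

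Informativeness is necessary for recovering the distribution of the value, even if the mode is randomized. An informative blurring instrument has at least two modes.

In a deterministic coarsening, each mode is a partition of the values, and the report is the cell containing $x$. Such an instrument is blurring exactly when no cell is a singleton. For example, the three ways of splitting four categories into two pairs form an informative blurring instrument. Ordinary missingness is informative but not blurring.

The *power* $K^k$ records a vector of $k$ *items*. Each item has its own mode and is passed through $K$ independently, so $K^k_r=K_{r_1}\otimes\dots\otimes K_{r_k}$. The values of the items may be dependent, and so may their modes. Products of informative instruments are informative, because tensor products of injective maps are injective.

**Definition 2 (coarsening graph)** *A* coarsening graph *is an acyclic directed mixed graph $\mathcal G$ on the disjoint union $\mathbf V=\mathbf O\cup\mathbf M\cup\mathbf R$, where $\mathbf R$ contains a distinct mode variable $R_M$ for each coarsened variable $M\in\mathbf M$. Given a model and instruments $K_M$, the* manifest distribution *is*

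$$p(\mathbf o,\mathbf r,\mathbf s)=\sum_{\mathbf m}p(\mathbf v)\prod_{M\in\mathbf M}K_M(s_M\mid m,r_M).$$

The proxies $S_M$ have no children, and we leave them out of the graph. For $\mathbf L\subseteq\mathbf M$, we write $\mathbf R_{\mathbf L}$ and $\mathbf S_{\mathbf L}$ for the corresponding modes and proxies.

We call $\mathcal G$ *standard* if no mode is a parent of a vertex in $\mathbf O\cup\mathbf M$. In that case $p(\mathbf O,\mathbf M)=Q[\mathbf O\cup\mathbf M]$. The missingness graphs of [16] are the standard graphs without bidirected edges.

We will sometimes ignore proxies. For $\mathbf N\subseteq\mathbf M$, put $\mathbf V_{\mathbf N}=\mathbf O\cup\mathbf N\cup\mathbf R$, and let $\mathcal G_{\mathbf N}$ be the latent projection of $\mathcal G$ onto $\mathbf V_{\mathbf N}$. Let $Q_{\mathbf N}$ denote the kernels obtained by treating $\mathbf M\setminus\mathbf N$ as hidden. Lemma 1 applies to $Q_{\mathbf N}$ and $\mathcal G_{\mathbf N}$.

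**Lemma 2** *If $\mathrm{fa}_{\mathcal G}(\mathbf T)\subseteq\mathbf V_{\mathbf N}$, then $Q_{\mathbf N}[\mathbf T]=Q[\mathbf T]$.*

*Proof:* In the DAG of the model, consider the vertices outside $\mathbf V_{\mathbf N}$ that reach $\mathbf T$ by a directed path with interior outside $\mathbf V_{\mathbf N}$. None is in $\mathbf M\setminus\mathbf N$, since the last such vertex on its path would be a parent of $\mathbf T$ in $\mathcal G$. So they all lie in $\mathbf U$. In both kernels, the mechanisms of all other hidden vertices sum to one. □

## 4 RECOVERABILITY

Fix $\mathcal G$ and the instruments. A quantity is *recoverable* if any two models with the same manifest distribution agree on it. The state spaces of $\mathbf O$ and $\mathbf U$ are arbitrary finite sets. We study $Q[\mathbf Y]$ for an arbitrary $\mathbf Y\subseteq\mathbf V$. This covers the joint distribution in a standard graph, the full law $p(\mathbf V)$, and each mechanism of a DAG.

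### 4.1 EXAMPLES

**Recovery after an intervention.** Let $Y$ be the only coarsened variable, with mode $R$, in the graph with edges

$$C\to A\to Y,\qquad A\to R,\qquad Y\leftrightarrow C\leftrightarrow R.$$

Dividing by $p(a\mid c)$ and summing out $C$ makes $Y$ independent of $R$. Therefore

$$\sum_yK(s\mid y,r)\,p(y\mid\mathrm{do}(a))=\frac{\sum_cp(s,r\mid a,c)p(c)}{\sum_cp(r\mid a,c)p(c)}.$$

For an informative instrument, these equations determine $p(y\mid\mathrm{do}(a))$. The corresponding calculation for missing data appears in [16].

**Known propensities are not enough.** Let $X$ and $W$ be coarsened, with edges

$$X\to W,\qquad X\to R_W,\qquad W\to R_X.$$

For missing data, $p(X,W)$ is recoverable [13]. Now give both variables three values, two modes and binary reports, with

$$K(1\mid\cdot,0)=(0,1,\tfrac13),\qquad K(1\mid\cdot,1)=(1,0,\tfrac13).$$

The null spaces of $K_0$ and $K_1$ are spanned by $\xi_0=(2,1,-3)$ and $\xi_1=(1,2,-3)$. So $K$ is informative and blurring. With $b=(\frac23,\frac13,\frac12)$, $u=(1,1,-2)$ and $|\epsilon|<1/36$, set

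$$p(x,w)=\tfrac19+\epsilon\,u(x)u(w),\quad p(R_W=0\mid x)=b(x),\quad p(R_X=1\mid w)=b(w).$$

Since $ub=\xi_0/3$ and $u(1-b)=\xi_1/3$, the coefficient of $\epsilon$ in the manifest distribution is

$$\tfrac19\,(K_{r_X}\xi_{r_W})(s_X)\,(K_{r_W}\xi_{1-r_X})(s_W).$$

The first factor vanishes if $r_X=r_W$, and the second vanishes otherwise. Thus $p(X,W)$ is not recoverable, even when $p(R_X,R_W\mid X,W)$ is given. This is the winning strategy in the two-player hat guessing game [2]: one player guesses that the hats agree, and the other that they differ.

### 4.2 KNOWN RESULTS

Missingness graphs were used to study recoverability by Mohan, Pearl and Tian [13]. Sound algorithms for the joint distribution are given in [16, 19, 1, 5], and [1] shows that the algorithm of [16] is incomplete. Nabi, Bhattacharya and Shpitser [14] characterize recoverability of the full law. For the joint distribution, Karvanen [8] gives further sufficient conditions for failure, and reports that a characterization is still lacking. All these results concern exact observation or total loss of a value.

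The algorithm closest to ours is Tian's [19]. We take from it the ideas of recovering one district at a time and of treating some missing variables as hidden.

Coarsening at random is due to Heitjan and Rubin [6]. Inversion of error matrices in causal graphs appears in [15, 10], and is combined with **ID** in [12, 18]. In our setting no mode need have an invertible matrix. Equations from different modes must be pooled, and the graph determines when this is valid. Searching over latent projections also occurs in identification from partially observed margins [11].

Our counterexamples build on the parity constructions used to prove **ID** complete [17, 7]. Kivva et al. [9] stress the need to keep such constructions positive. We also use random two-colorings as in Erdős [3], perfect hash families as in [4], and the standard device of sharing a secret bit as a sum of bits.

## 5 A GENERAL RECOVERABILITY ALGORITHM

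By Lemma 1(b), $Q[\mathbf Y]$ is recoverable if and only if $Q[\mathbf T]$ is recoverable for each district $\mathbf T$ of $\mathcal G[\mathbf Y]$. So fix a connected set $\mathbf T$, and a set $\mathbf N\subseteq\mathbf M$ with $\mathrm{fa}_{\mathcal G}(\mathbf T)\subseteq\mathbf V_{\mathbf N}$. In the next definition and in the subroutine **UNTIE**, all graphical terms refer to $\mathcal G_{\mathbf N}$.

**Definition 3 (hedge, knot)** *A* hedge *for $\mathbf T$ is a connected set $\mathbf C\supsetneq\mathbf T$ in which every vertex of $\mathbf C\setminus\mathbf T$ has a child in $\mathbf C$.*

*A* knot *for $\mathbf T$ is a pair $(\mathbf C,\mathbf L)$, with $\emptyset\ne\mathbf L\subseteq\mathbf N$ and $\mathbf T\cup\mathbf L\subseteq\mathbf C\subseteq\mathbf V_{\mathbf N}$, such that:*

*(k1) every vertex of $\mathbf C$ outside $\mathbf T\cup\mathbf L\cup\mathbf R_{\mathbf L}$ has a child in $\mathbf C$;*

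*(k2) $\mathrm{fa}(\mathbf D)$ meets $\mathbf L$ for every district $\mathbf D$ of $\mathcal G_{\mathbf N}[\mathbf C]$;*

*(k3) $\mathbf R_{\mathbf L}\subseteq\mathrm{fa}(\mathbf C)$.*

**Definition 4 (admissible set)** *A set $\mathbf N\subseteq\mathbf M$ is* admissible *for $\mathbf T$ if $\mathrm{fa}_{\mathcal G}(\mathbf T)\subseteq\mathbf V_{\mathbf N}$ and $\mathcal G_{\mathbf N}$ contains neither a hedge nor a knot for $\mathbf T$.*

In the second example of section 4.1, $(\mathbf V,\{X,W\})$ is a knot for $\{W\}$. If the edge $X\to W$ is deleted, this knot remains, but $\mathbf N=\{W\}$ becomes admissible. So the choice of $\mathbf N$ matters.

---

**Algorithm 1**

**procedure CID**$(\mathcal G,\mathbf Y)$

For each district $\mathbf T$ of $\mathcal G[\mathbf Y]$, call **UNTIE**$(\mathbf T,\mathbf N)$ on the sets $\mathbf N$ with $\mathrm{fa}_{\mathcal G}(\mathbf T)\subseteq\mathbf V_{\mathbf N}$ until a call succeeds. If every district has a successful call, return the product of the results. Otherwise fail.

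**procedure UNTIE**$(\mathbf T,\mathbf N)$

Start from $(\mathbf C,\mathbf L,q)=(\mathbf V_{\mathbf N},\mathbf N,p(\mathbf O,\mathbf R,\mathbf S_{\mathbf N}))$. Apply these rules in any order, as long as one of them changes $(\mathbf C,\mathbf L)$.

1. *Sum.* If $W\in\mathbf C\setminus(\mathbf T\cup\mathbf L\cup\mathbf R_{\mathbf L})$ has no child in $\mathbf C$, pass to $(\mathbf C\setminus\{W\},\mathbf L,\sum_wq)$.

2. *Divide.* Let $\mathbf D$ be a district of $\mathcal G_{\mathbf N}[\mathbf C]$ with $\mathrm{fa}(\mathbf D)\cap\mathbf L=\emptyset$. From $\sum_{\mathbf s_{\mathbf L}}q$, compute the conditional of each $W\in\mathbf D$ given its topological predecessors in $\mathbf C\setminus\mathbf L$. Let $q_{\mathbf D}$ be their product. If $\mathbf T\subseteq\mathbf D$, pass to $(\mathbf D,\emptyset,q_{\mathbf D})$. Otherwise pass to $(\mathbf C\setminus\mathbf D,\mathbf L,q/q_{\mathbf D})$.

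3. *Invert.* If $M\in\mathbf L$ and $R_M\notin\mathrm{fa}(\mathbf C)$, solve $q=\sum_mK_M(s_M\mid m,r_M)\,q'$ for a function $q'$ that does not depend on $(r_M,s_M)$. Pass to $(\mathbf C,\mathbf L\setminus\{M\},q')$.

Return $q$ if the final pair is $(\mathbf T,\emptyset)$. Otherwise fail.

---

### 5.1 SOUNDNESS

**Lemma 3** *If the instruments are informative, then throughout **UNTIE** we have $\mathbf T\cup\mathbf L\subseteq\mathbf C$ and*

$$q=\sum_{\mathbf l}Q_{\mathbf N}[\mathbf C]\prod_{M\in\mathbf L}K_M(s_M\mid m,r_M).\tag{1}$$

*Proof:* Both claims hold initially. The rules preserve the inclusion, since $\mathbf T$ lies in a single district.

In rule 1, $w$ occurs in no factor $K_M$ of (1), so Lemma 1(a) applies.

In rule 2, $\sum_{\mathbf s_{\mathbf L}}q=\sum_{\mathbf l}Q_{\mathbf N}[\mathbf C]$. By Lemma 1(b), the conditional of $W\in\mathbf D$ given its predecessors in $\mathbf C$ does not depend on $\mathbf L$. It therefore equals the conditional given its predecessors in $\mathbf C\setminus\mathbf L$. Hence $q_{\mathbf D}=Q_{\mathbf N}[\mathbf D]$. This factor is positive and can be taken outside the sum in (1). Both cases of the rule follow.

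In rule 3, neither $Q_{\mathbf N}[\mathbf C]$ nor any other instrument involves $r_M$. So the right side of (1) for $(\mathbf C,\mathbf L\setminus\{M\})$ solves the equation. The solution is unique because $K_M$ is informative. □

**Theorem 1** *For informative instruments, a successful call of **UNTIE** returns $Q[\mathbf T]$, so **CID** is sound. Every call with an admissible $\mathbf N$ succeeds.*

*Proof:* The first claim follows from Lemmas 2 and 3. Each step decreases $|\mathbf C|+|\mathbf L|$, so every call terminates. If it ends with $\mathbf L\ne\emptyset$, then rules 1, 2 and 3 are all inapplicable, which gives (k1), (k2) and (k3). If it ends with $\mathbf L=\emptyset$, then $\mathbf C$ is connected and every vertex of $\mathbf C\setminus\mathbf T$ has a child in $\mathbf C$. In that case either $\mathbf C=\mathbf T$ or $\mathbf C$ is a hedge. □

## 6 NONRECOVERABILITY

Throughout this section, $\mathbf T$ is a connected set with no admissible $\mathbf N$, and the $K_M$ are informative blurring instruments. We construct two models that agree on the manifest distribution and disagree on $Q[\mathbf T]$. They are defined on the DAG $\mathcal G^+$, in which each bidirected edge of $\mathcal G$ is replaced by a parentless hidden vertex. These vertices form $\mathbf U$.

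The difficulty is that different sets $\mathbf N$ are obstructed for different reasons, while one pair of models must defeat every use of the proxies. We first build a gadget for each $\mathbf N$, which works provided certain bits outside $\mathbf N$ stay unseen. We then arrange copies of the gadgets in a tree. Whenever a proxy exposes one of these bits, a gadget for a larger $\mathbf N$ takes over.

### 6.1 HIDING A BIT

**Lemma 4** *Every blurring instrument $K$ has a power $K^k$, and a coloring $\sigma$ of the values of $K^k$ by $\pm1$, with the following property. For each mode $r$ of $K^k$ there is a strictly positive distribution $\nu_r$ with $K^k_r(\sigma\nu_r)=0$.*

*Proof:* Let $K$ have $d$ values and $t$ modes. Choose the colors independently and uniformly. Fix a value $x$ and a mode $r$ of $K^k$. Call $\omega\in\ker K^k_r$ a *witness* for $(x,r)$ if $\sigma\omega\ge0$ everywhere and $\omega(x)\neq0$.

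Condition on the colors along the $k$ coordinate lines through $x$. For $i<j$, consider the coordinate plane through $x$ in directions $i$ and $j$. Let $a(y_i)$ and $a'(y_j)$ be the colors along its two lines through $x$. Choose $\xi\in\ker K_{r_i}$ and $\xi'\in\ker K_{r_j}$ with $\xi(x_i)=\xi'(x_j)=1$. On this plane put

$$\omega(y)=\xi(y_i)a'(y_j)+a(y_i)\xi'(y_j)-\sigma(x)\xi(y_i)\xi'(y_j),$$

and put $\omega=0$ elsewhere. Each term lies in $\ker K^k_r$, and $\omega=\sigma$ on both lines. So $\omega$ is a witness with conditional probability at least $2^{-d^2}$.

This event depends only on the colors of points that differ from $x$ in exactly the coordinates $i$ and $j$. The events for different pairs are therefore conditionally independent. Hence the probability that some $(x,r)$ has no witness is at most

$$(dt)^k\,(1-2^{-d^2})^{k(k-1)/2},$$

which is less than 1 for large $k$.

Fix a coloring for which all witnesses exist. For each $r$, add up one witness for every $x$, multiply by $\sigma$, and normalize. The result is $\nu_r$. □

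We replace each $K_M$ by such a power, and from now on an item means an input to this power. Summing $K_r(\sigma\nu_r)=0$ over reports shows that $\sigma$ has mean zero under every $\nu_r$.

### 6.2 A GADGET FOR EACH SET OF PROXIES

A *gadget* is a model on $\mathcal G^+$ in which each vertex holds a list of bits, possibly empty. Bits of $\mathbf U$ are uniform. Every other bit is either uniform, or a sum of bits of parents plus an independent *flip*, which equals 1 with probability $\eta\in(0,\frac12)$. We choose $\eta$ later. The lists of bits do not depend on it.

Some bits of vertices in $\mathbf N$ are *keys*. An *incoming key* is not read by any mechanism. An *outgoing key* is uniform and is read by one child only. All other bits are *plain*. The bits held by $\mathbf M\setminus\mathbf N$ are plain, and we call them *concealed*.

Edges of $\mathcal G_{\mathbf N}$ are implemented by *wires*, which follow paths of $\mathcal G^+$ with interior outside $\mathbf V_{\mathbf N}$.

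- To *send* a bit along $W\to W'$, choose a directed path that gives this edge. Each interior vertex gets a new bit, equal to the preceding bit plus a flip. The vertex $W'$ *receives* the last bit.
- To *share* a bit along $W\leftrightarrow W'$, choose a path that gives this edge. Its source gets a new uniform bit, which is sent down both branches.

We will use the following calculation twice. Suppose bits are shared along the edges of a bidirected spanning tree of $\mathbf D$, and other bits are sent to vertices of $\mathbf D$. Let each $W\in\mathbf D$ hold a bit $b_W$, equal to the sum of everything it receives plus a flip. Let $P_{\mathbf D}$ be the sum of these $b_W$ and of the bits sent to $\mathbf D$, the latter taken at their origins. Multiply the mechanisms of the $b_W$ and of the wires into $\mathbf D$, and sum out the wire bits. The result is

$$2^{-|\mathbf D|}\bigl(1+\theta_{\mathbf D}(-1)^{P_{\mathbf D}}\bigr),\tag{2}$$

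where $\theta_{\mathbf D}$ is $1-2\eta$ raised to the number of flips involved.

To see this, hold the sent bits fixed as arguments and compute Fourier coefficients. The sum of $b_W$ over a nonempty proper subset of $\mathbf D$ contains some shared bit exactly once, and so is uniform. In the sum over all of $\mathbf D$, the shared bits cancel.

For each $\mathbf N\subseteq\mathbf M$ we now define a gadget and a function $\delta$ of the plain bits of $\mathrm{fa}_{\mathcal G^+}(\mathbf T)$. We use the first of the following cases that applies.

**Case A: $\mathrm{fa}_{\mathcal G}(\mathbf T)\not\subseteq\mathbf V_{\mathbf N}$.** Give one vertex of $\mathrm{fa}_{\mathcal G}(\mathbf T)\setminus\mathbf V_{\mathbf N}$ a uniform bit $y$. Put $\delta=(-1)^y$.

**Case B: there is a hedge $\mathbf C$.** Extend a bidirected spanning tree of $\mathbf T$ to one of $\mathbf C$. Removing $\mathbf T$ leaves subtrees $\mathbf D_1,\dots,\mathbf D_n$, with $n\geq1$, each attached to $\mathbf T$ by one edge.

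Share bits along all tree edges not inside $\mathbf T$. Each $W\in\mathbf C\setminus\mathbf T$ holds a bit $b_W$ as above, and sends it to one child in $\mathbf C$. Let $a$ be the sum of the bits that $\mathbf T$ receives along directed edges. Let $u_j$ be the bit it receives along the edge attaching $\mathbf D_j$.

No parent of $\mathbf T$ lies in $\mathbf M\setminus\mathbf N$. So $a$ is an exact sum of bits $b_W$, and each $u_j$ is a uniform bit of $\mathbf U$. Put

$$\delta=(-1)^{a+u_1+\dots+u_n}-\theta,\qquad\theta=\prod_j\theta_{\mathbf D_j},$$

where, in applying (2), we regard $u_j$ as a bit sent to $\mathbf D_j$.

**Case C: there is a knot $(\mathbf C,\mathbf L)$.** Share bits along a spanning tree of each district of $\mathcal G_{\mathbf N}[\mathbf C]$. Then proceed as follows.

- Each $W\in\mathbf C$ holds a bit $b_W$ as above. For $W\in\mathbf L$, this bit is an incoming key.
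- Each $W\in\mathbf C\setminus(\mathbf T\cup\mathbf L\cup\mathbf R_{\mathbf L})$ sends $b_W$ to one child in $\mathbf C$. This is possible by (k1).
- Each $R\in\mathbf R_{\mathbf L}\setminus\mathbf C$ holds a uniform bit $b_R$ and sends it to one child in $\mathbf C$. This is possible by (k3).
- If a district $\mathbf D$ meets $\mathbf L$, let $g_{\mathbf D}$ be one of its incoming keys. Otherwise, by (k2), it has a parent in $\mathbf L$. Give that parent a new outgoing key $g_{\mathbf D}$, and send it to one child in $\mathbf D$.

Let $\delta$ be the indicator that the bits $b_W$, for $W\in\mathbf T\setminus(\mathbf L\cup\mathbf R_{\mathbf L})$, sum to zero.

The flips make the model positive, but we will need to cancel their effect. To each key $g$ we attach a formal bit $z$, the *corrected key*, with a signed weight $\alpha(z\mid g)$. For the keys $g_{\mathbf D}$, put

$$\alpha(z\mid g)=\tfrac12\bigl(1+\theta_{\mathbf D}^{-1}(-1)^{z+g}\bigr).$$

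For the other keys, put $\alpha(z\mid g)=1[z=g]$. For a vector of keys, take the product. Then $\sum_z\alpha(z\mid g)=1$, and $\alpha$ tends to the identity matrix as $\eta\to0$.

Multiply the joint distribution of the gadget by $\delta\,\alpha(z\mid g)$, and sum out the keys and the bits of $\mathbf U$. Call the result $F$. It is a function of the corrected keys and the plain bits of $\mathbf V$. Let $\zeta_M$ be the sum of the corrected keys of $M$. Finally, put $\chi=\delta$ in case A, and $\chi=1$ otherwise.

**Lemma 5** *(a) In cases A and B, the sum of $F$ over the concealed bits is zero. In case C, it is zero whenever $\sum_{M\in\mathbf L}(b_{R_M}+\zeta_M)=1$.*

*(b) If all bits of $\mathbf V\setminus\mathbf T$ are instead generated independently and uniformly, then $\chi\delta$ has nonzero mean.*

*Proof:* (a) Case A is immediate.

In case B, the joint distribution of the $b_W$ and the $u_j$ is proportional to the product of the factors (2). Each $u_j$ occurs in one factor. A bit $b_W$ occurs twice in $\sum_jP_{\mathbf D_j}$ unless it is sent to $\mathbf T$, so $\sum_jP_{\mathbf D_j}=a+\sum_ju_j$. Given the bits $b_W$, the signs $(-1)^{P_{\mathbf D_j}}$ are independent with means $\theta_{\mathbf D_j}$. Hence $\delta$ has conditional mean zero.

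In case C, summing out the wires leaves a constant times the product of the factors (2). The key $g_{\mathbf D}$ occurs only in $P_{\mathbf D}$, and summing it against $\alpha$ replaces $\theta_{\mathbf D}$ by 1. The sum in question is thus a constant times

$$\delta\prod_{\mathbf D}\bigl(1+(-1)^{P_{\mathbf D}}\bigr),$$

with corrected keys in place of keys. If this is nonzero, then all $P_{\mathbf D}$ vanish and $\delta=1$. Add these parity equations. Every $b_W$ with $W\in\mathbf C\setminus(\mathbf L\cup\mathbf R_{\mathbf L})$ occurs twice. Every corrected key occurs once, and so does every $b_{R_M}$ with $M\in\mathbf L$. Hence $\sum_{M\in\mathbf L}(b_{R_M}+\zeta_M)=0$.

(b) In case A the mean is 1. In case B it is $-\theta$, because the $u_j$ are now independent of $a$. In case C it is the probability that $\delta=1$, which is positive. □

### 6.3 COMBINING THE GADGETS

Let $t$ be the largest number of modes of any $K_M$, and put $\ell=t^{|\mathbf V|}$. We build a rooted tree. Each node $\gamma$ has a set $\mathbf N_\gamma\subseteq\mathbf M$, its own copy of the gadget for $\mathbf N_\gamma$, and a *label* for each element of $\mathbf N_\gamma$.

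The root has $\mathbf N_\gamma=\emptyset$. A node $\gamma$ has one child for each of its concealed bits $\beta$ and each $j\in\{1,\dots,\ell\}$. If $M$ holds $\beta$, the child has the set $\mathbf N_\gamma\cup\{M\}$. It inherits the labels of $\gamma$ and gives $M$ the label $(\beta,j)$. The sets grow strictly along each branch, so the tree is finite.

Run all these gadgets independently, and put $\Delta=\prod_\gamma\delta_\gamma$. By expanding in indicator functions, write

$$\Delta=\sum_i\prod_{W\in\mathbf T}\phi_{i,W},$$

where $\phi_{i,W}$ depends only on plain bits of $\mathrm{fa}_{\mathcal G^+}(W)$.

Fix a bidirected spanning tree of $\mathcal G[\mathbf T]$. For each of its edges $e$ and each $i$, give the hidden vertex of $e$ a new uniform bit $u_{i,e}$. Give each $W\in\mathbf T$ a new plain bit $\tau_W$, with conditional probability

$$\tfrac12\Bigl(1+\epsilon_W(-1)^{\tau_W}\sum_i\phi_{i,W}\prod_{e\ni W}(-1)^{u_{i,e}}\Bigr).$$

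Once $\eta$ is fixed, we take the $\epsilon_W$ nonzero and small enough that these probabilities are positive.

Multiply these expressions and average over the $u_{i,e}$. Since the spanning tree is connected, a term survives only if all vertices contribute the constant, or all contribute the same $i$. So, given the bits of the gadgets, $\tau$ has distribution

$$2^{-|\mathbf T|}\bigl(1+\epsilon\,(-1)^{\sum_W\tau_W}\Delta\bigr),\qquad\epsilon=\prod_W\epsilon_W.\tag{3}$$

Reversing the sign of one $\epsilon_W$ gives a second model. We call these two the *bit models*.

### 6.4 ENCODING BITS AS ITEMS

A vertex in $\mathbf O\cup\mathbf U$ keeps its bits as its value. We encode the other vertices as follows, in the same way for both bit models.

**Coarsened variables.** Fix $M$. Let $y$ be the vector of all its plain bits, and $B$ their number. Divide its keys $g$ into at most $|\mathbf V|$ *ports*. One port contains all incoming keys. Each child of $M$ in $\mathcal G$ has a port containing the outgoing keys that it reads. Let $Z_e$ be the set of joint values of port $e$, a singleton if the port is empty.

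The value $x$ of $M$ has one item for each triple $(\beta,e,h)$. Here $\beta$ is a plain bit, $e$ is a port, and $h$ is any function from $Z_e$ to the modes of $K_M$. There are also spare items, which are independent and uniform, and which we omit from formulas.

Define $y_\beta(x)$ by letting $(-1)^{y_\beta(x)}$ be the product of the colors of the items with first index $\beta$. On the items $x^e$ of port $e$, define

$$\mu_{z_e}=\bigotimes_{\beta,h}\nu_{h(z_e)},\qquad\tilde\mu_{g_e}=\sum_{z_e}\alpha(z_e\mid g_e)\,\mu_{z_e}.$$

The $\mu_{z_e}$ are strictly positive and do not depend on $\eta$. We now fix $\eta$ so small that all $\tilde\mu_{g_e}$, for all $M$, are strictly positive distributions. Given $(g,y)$, draw $x$ with probability

$$2^B\,1[y(x)=y]\prod_e\tilde\mu_{g_e}(x^e).\tag{4}$$

Colors have mean zero, so $y(x)$ is uniform under $\prod_e\mu_{z_e}$. By linearity it is uniform under $\prod_e\tilde\mu_{g_e}$. Hence (4) sums to one.

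Let $f_M(s\mid r,z,y)$ be the distribution of the proxy under the mode vector $r$, when (4) is used with $\mu_{z_e}$ in place of $\tilde\mu_{g_e}$. The actual distribution of the proxy is then $\sum_z\alpha(z\mid g)f_M(s\mid r,z,y)$. For each plain bit $\beta$, define the *list*

$$\Lambda_\beta(r)=\{z:\ h(z_e)\ne r_{\beta,e,h}\text{ for all }e\text{ and }h\},$$

and order it arbitrarily.

**Lemma 6** *(a) If $z\notin\Lambda_\beta(r)$, then $f_M(s\mid r,z,y)$ does not depend on $y_\beta$.*

*(b) Every list has at most $\ell$ elements.*

*(c) With enough spare items, arbitrarily many mode vectors have all their lists empty.*

*Proof:* (a) The function $f_M$ is a product of one factor for each plain bit and one for the spare items. The factor for $\beta$ is

$$\prod_{e,h}\bigl(K_{r_{\beta,e,h}}\nu_{h(z_e)}\bigr)(s_{\beta,e,h})+(-1)^{y_\beta}\prod_{e,h}\bigl(K_{r_{\beta,e,h}}(\sigma\nu_{h(z_e)})\bigr)(s_{\beta,e,h}).$$

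If $h(z_e)=r_{\beta,e,h}$ for some item, the second product vanishes by Lemma 4.

(b) The list is a Cartesian product over ports. If its factor for $e$ had $t$ or more elements, some $h$ would map them onto all modes. One of them would then be mapped to $r_{\beta,e,h}$, a contradiction.

(c) For each $\beta$, take an item whose $h$ is constant, and set its mode to that constant. This empties all lists. The modes of the spare items remain free, and each has at least two values. □

**Modes.** For each node $\gamma$ of case C, with knot $(\mathbf C_\gamma,\mathbf L_\gamma)$, choose bits $c^\gamma_M$ for $M\in\mathbf L_\gamma$ that sum to 1. For each $M$, choose a map $\pi_M$ from mode vectors *onto* the bit vectors of $R_M$, with the following property.

> (★) Suppose $M\in\mathbf L_\gamma$ has label $(\beta,j)$ at $\gamma$, and $\Lambda_\beta(r)$ has a $j$th element $z$. Then the bit $b^\gamma_{R_M}$ of $\pi_M(r)$ equals $\zeta^\gamma_M(z)+c^\gamma_M$.

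These requirements are consistent, because different nodes constrain different bits. Mode vectors with empty lists are unconstrained, so Lemma 6(c) lets us make $\pi_M$ onto. Given the bits of $R_M$, draw its value uniformly from their preimage under $\pi_M$.

The keys are not functions of the encoded values. We must therefore check that summing them out creates no confounding.

**Lemma 7** *The encoded variables form a model on $\mathcal G^+$ with positive mechanisms on $\mathbf V$. The mechanism of each vertex depends only on its mechanism in the bit model and on the encodings.*

*Proof:* Plain bits are functions of the encoded values. The keys $g_e$ of an outgoing port of $M$ occur in two places in the joint distribution. One is the mechanism of a single child. The other is the factor

$$|Z_e|^{-1}\tilde\mu_{g_e}(x^e)=\bar\mu(x^e)\,\rho(g_e\mid x^e),$$

where $\bar\mu$ is the average of the $\tilde\mu_{g_e}$, and $\rho$ is given by Bayes' rule. Assign $\bar\mu$ to $M$. Assign $\rho$ and the sum over $g_e$ to the child.

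Each vertex now acts on the values of its parents as follows. It reads their plain bits, and draws from $\rho$ the keys addressed to it. It then generates its own plain bits and incoming keys, as in the bit model. Finally it encodes them, using $\bar\mu$ for the outgoing ports in (4). Incoming keys are summed out within this mechanism, since no other mechanism reads them. Each step is a conditional distribution, and every encoded value has positive probability. □

### 6.5 COMPLETENESS

**Lemma 8** *The two encoded models have the same manifest distribution.*

*Proof:* Fix $(\mathbf o,\mathbf r,\mathbf s)$. This fixes all bits of $\mathbf O\cup\mathbf R$. By (3) and (4), the difference between the two manifest probabilities is a multiple of

$$\sum_z\ \sum_y\ (-1)^{\sum_W\tau_W}\prod_\gamma F_\gamma\prod_{M\in\mathbf M}f_M(s_M\mid r_M,z_M,y_M).\tag{5}$$

Here $z$ ranges over all corrected keys, and $y$ over all plain bits of $\mathbf M$. We show that the inner sum is zero for each $z$.

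Start at the root of the tree. Suppose the current node has a concealed bit $\beta$, held by $M$, with $z_M\in\Lambda_\beta(r_M)$. Then move to the child indexed by $(\beta,j)$, where $j$ is the position of $z_M$ in the list. This child exists by Lemma 6(b). The walk depends only on $(\mathbf r,z)$, and stops at some node $\gamma$.

By Lemma 6(a), no $f_M$ depends on a concealed bit of $\gamma$. So $F_\gamma$ is the only factor in (5) that involves these bits, and we may sum over them first. In cases A and B the result is zero by Lemma 5(a).

In case C, take $M\in\mathbf L_\gamma$, with label $(\beta,j)$. The walk assigned this label because $z_M$ is the $j$th element of $\Lambda_\beta(r_M)$. So (★) gives $b^\gamma_{R_M}+\zeta^\gamma_M=c^\gamma_M$. These bits sum to 1 over $\mathbf L_\gamma$, and Lemma 5(a) again gives zero. □

**Lemma 9** *The two encoded models disagree on $Q[\mathbf T]$.*

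*Proof:* In each bit model, make all bits of $\mathbf V\setminus\mathbf T$ independent and uniform, and encode as before. The construction in Lemma 7 gives the same mechanisms on $\mathbf T$ as before. So the new distribution of $\mathbf V$ is $Q[\mathbf T]\prod_{W\notin\mathbf T}q_W(w)$, where the $q_W$ are common to both models.

The statistic $(-1)^{\sum_W\tau_W}\prod_\gamma\chi_\gamma$ involves only plain bits of $\mathbf V$, and so is a function of $\mathbf V$. By (3) and the independence of the gadgets, its mean is $\epsilon\prod_\gamma E[\chi_\gamma\delta_\gamma]$. This is nonzero by Lemma 5(b), and it has opposite signs in the two models. □

We can now state the main result.

**Theorem 2** *Let $\mathcal G$ be a coarsening graph and $\mathbf Y\subseteq\mathbf V$. For each $M\in\mathbf M$, let $K_M$ be any informative blurring instrument. For positive models on finite state spaces, the following are equivalent.*

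*(a) Every district of $\mathcal G[\mathbf Y]$ has an admissible set.*

*(b) **CID**$(\mathcal G,\mathbf Y)$ succeeds.*

*(c) $Q[\mathbf Y]$ is recoverable under every choice of informative instruments.*

*(d) $Q[\mathbf Y]$ is recoverable under the instruments $K_M^k$ for infinitely many $k$.*

*If these fail, then for every sufficiently large $k$ there are two models that have the same manifest distribution under the $K_M^k$ and disagree on $Q[\mathbf Y]$. They differ only in the mechanism of one vertex of $\mathbf Y$.*

*Proof:* Theorem 1 shows that (a) implies (b), and that (b) implies (c). Powers of informative instruments are informative, so (c) implies (d).

Suppose (a) fails for the district $\mathbf T$. Lemmas 7, 8 and 9 give two models that differ in one mechanism, agree on the manifest distribution, and disagree on $Q[\mathbf T]$. By Lemma 1(b), they disagree on $Q[\mathbf Y]$. Each $M$ is recorded by some power of its original instrument. Appending items with independent uniform values and modes raises all these powers to any larger common $k$. So (d) fails. □

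When $\mathbf M=\emptyset$ there are no knots, and Theorem 2 reduces to the hedge criterion for $Q[\mathbf Y]$ [17, 7].

Suppose instead that $\mathcal G$ is a standard DAG and $\mathbf Y=\mathbf O\cup\mathbf M$. Then the two models have no hidden variables and have the same $p(\mathbf R\mid\mathbf O,\mathbf M)$. Supplying the entire coarsening mechanism therefore does not enlarge the class of graphs in which the joint distribution is recoverable for all $k$.

## 7 THE COMPLEXITY OF RECOVERABILITY

In this section, recoverability means that the equivalent conditions of Theorem 2 hold. The graphical steps of one call of **UNTIE** take polynomial time, so the cost of deciding recoverability lies in choosing $\mathbf N$. There is no choice to make when the joint distribution is unrestricted.

**Corollary 1** *Let $\mathcal G$ be standard, and let $\mathcal G[\mathbf O\cup\mathbf M]$ be a complete DAG with last vertex $T$. Then $p(\mathbf O,\mathbf M)$ is recoverable if and only if $\mathcal G$ has no knot for $\{T\}$. This can be decided in polynomial time.*

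*Suppose also that $\mathcal G$ has no bidirected edges and no edges between modes. Draw an arc from $M$ to $M'$ whenever $M$ is a parent of $R_{M'}$. Then $p(\mathbf O,\mathbf M)$ is recoverable if and only if these arcs form no loop or directed cycle.*

*Proof:* Only $\mathbf M$ can be admissible for $\{T\}$, so a knot for $\{T\}$ rules out recovery.

Conversely, no vertex $T'\in\mathbf O\cup\mathbf M$ has a hedge in $\mathcal G$, because a hedge would be a connected set of ancestors of $T'$. If $(\mathbf C,\mathbf L)$ is a knot for $\{T'\}$, then $(\mathbf C\cup\{T\},\mathbf L)$ is a knot for $\{T\}$, because $\mathrm{fa}(T)=\mathbf O\cup\mathbf M$. So if $\{T\}$ has no knot, $\mathbf M$ is admissible for every district. It therefore suffices to run **UNTIE** with $\mathbf N=\mathbf M$ on each district.

For the second part, a loop or cycle with vertex set $\mathbf L$ gives the knot $(\{T\}\cup\mathbf L\cup\mathbf R_{\mathbf L},\mathbf L)$. In any knot, the modes in $\mathbf R_{\mathbf L}$ have no children, so they lie in $\mathbf C$ by (k3). Each has a parent in $\mathbf L$ by (k2). Following these parents gives a loop or cycle. □

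For missing data, the corresponding condition forbids only loops [13]. In this class of graphs, longer cycles are exactly what is lost by having no complete cases.

In general, the choice of $\mathbf N$ is hard.

**Theorem 3** *Deciding whether $Q[\mathbf Y]$ is recoverable is NP-complete. This holds already for $p(\mathbf O,\mathbf M)$ in standard graphs without bidirected edges.*

*Proof:* A successful run of **UNTIE** for each district is a certificate, so the problem is in NP.

For hardness, take a 3-CNF formula. Write $c1,c2,c3$ for the occurrences of literals in clause $c$. The observed variables are $J$ and one $W_c$ per clause. The coarsened variables are $A$, one $X_a$ per occurrence $a$, and two variables $H_{ab},I_{ab}$ per ordered pair of complementary occurrences. Write $R_a$ for the mode of $X_a$, and $Z_{ab}$ for the mode of $I_{ab}$. The edges are

$$A\to J,\qquad A\to W_c\to J,\qquad W_c\leftarrow X_{c1}\to X_{c2}\to X_{c3}\to R_A,$$

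$$R_a\leftarrow H_{ab}\to Z_{ab}\to R_b,\qquad A\to Z_{ab},\qquad A\to R_{H_{ab}}\leftarrow R_A.$$

This is a standard DAG.

*Suppose the formula is unsatisfiable.* An admissible set for $\{J\}$ must contain $A$. We exhibit a knot for each $\mathbf N$ containing $A$, using the first case that applies.

1. Some $H_{ab}$ is in $\mathbf N$. Take $\mathbf L=\{A,H_{ab}\}$ and $\mathbf C=\mathbf L\cup\{J,R_{H_{ab}}\}$.
2. Some clause $c$ has no variable in $\mathbf N$. Then $W_c\leftrightarrow R_A$ in $\mathcal G_{\mathbf N}$. Take $\mathbf L=\{A\}$ and $\mathbf C=\{A,J,W_c,R_A\}$.
3. Otherwise, select from each clause the last occurrence whose variable is in $\mathbf N$. By unsatisfiability, two selected occurrences $a,b$ are complementary. In $\mathcal G_{\mathbf N}$ we have $X_a\to R_A$, $R_a\leftrightarrow Z_{ab}$ and $R_b\leftrightarrow Z_{ba}$. Take $\mathbf L=\{A,X_a,X_b\}$ and $\mathbf C=\mathbf L\cup\mathbf R_{\mathbf L}\cup\{J,Z_{ab},Z_{ba}\}$.

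So the joint distribution is not recoverable.

*Suppose the formula is satisfiable.* Each of the sets $\{A\}$, $\{H_{ab}\}$, $\{I_{ab}\}$ and $\{X_{c1},X_{c2},X_{c3}\}$ contains its own parents and has no common ancestor with its own modes. It is therefore independent of these modes, and its mechanisms are recovered by inverting the instruments.

It remains to treat $\mathbf T=\{W_c\}$ and $\mathbf T=\{J\}$. For the first, let $\mathbf N=\{A,X_{c1}\}$. For the second, let $\mathbf N$ contain $A$ and one true occurrence from each clause, under a satisfying assignment. In both cases $\mathrm{fa}_{\mathcal G}(\mathbf T)\subseteq\mathbf V_{\mathbf N}$, and $\mathbf N$ has no complementary pair. There is no hedge, since $\mathbf T$ has no bidirected edge in $\mathcal G_{\mathbf N}$. Suppose $(\mathbf C,\mathbf L)$ is a knot.

If $X_a\in\mathbf L$, then the childless vertex $R_a$ is in $\mathbf C$ by (k3). Its parents in $\mathcal G_{\mathbf N}$ are modes, so (k2) puts a bidirected neighbor $Z_{ab}$ in $\mathbf C$. By (k1), the only child $R_b$ of $Z_{ab}$ is in $\mathbf C$. By (k1) again, $X_b\in\mathbf L$. This is a complementary pair in $\mathbf N$, a contradiction. Hence $\mathbf L=\{A\}$.

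Now (k1) excludes the children of $R_A$ from $\mathbf C$, so $R_A\in\mathbf C$ by (k3). By (k2), it has a bidirected neighbor in $\mathbf C$. That neighbor must be $W_{c'}$, for a clause $c'$ with no variable in $\mathbf N$. For $\mathbf T=\{J\}$ there is no such clause. For $\mathbf T=\{W_c\}$ we have $c'\ne c$, so (k1) forces $J\in\mathbf C$. But $J$ is childless, which violates (k1).

Thus both choices of $\mathbf N$ are admissible, and the joint distribution is recoverable. □

## 8 DISCUSSION AND CONCLUSIONS

The algorithm of [16] rests on the fact that known propensities determine the joint distribution. We can say exactly where this fact stops holding.

Call an instrument *triangular* if its values can be ordered so that, for each value $x$, some mode $r(x)$ has in its row space a vector equal to 1 at $x$ and to 0 at all later values. Ordinary missingness is triangular. So is current status data, where the report says whether $x\le r$ and all thresholds occur.

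**Proposition 1** *(a) For triangular instruments, the manifest distribution and a positive $p(\mathbf R\mid\mathbf O,\mathbf M)$ determine $p(\mathbf O,\mathbf M)$ in every graph.*

*(b) An informative instrument that is not triangular is informative and blurring on some subset of its values.*

*Proof:* (a) Fix $\mathbf o$ and $\mathbf m$. Evaluate the manifest distribution at the modes $\mathbf r(\mathbf m)$, and combine reports so as to form the product of the corresponding row vectors. This gives $p(\mathbf o,\mathbf m)\,p(\mathbf r(\mathbf m)\mid\mathbf o,\mathbf m)$, plus known multiples of $p(\mathbf o,\mathbf m')$ for values $\mathbf m'\neq\mathbf m$ that are no later in any coordinate. Solve by induction.

(b) Suppose the instrument is not blurring on the current set of values. Then the indicator of some value lies in the row space of some mode, restricted to that set. Remove this value and repeat. A single remaining value can always be removed. If all values are removed, the instrument is triangular. Otherwise it is blurring on the values that remain, and restriction preserves informativeness. □

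Every informative instrument therefore falls on one of two sides. If it is triangular, known propensities always suffice. If it is not, Theorem 2 applies to items supported on a suitable subset of its values. On that side, recovery for all numbers of items is possible exactly when it follows from the operations of causal identification and inversion of the instruments.

The theorem has definite limits. Like the completeness theorem for **ID**, it concerns recovery in all models of a graph. Our counterexamples use many items, so they leave open what holds for a fixed small number of items, or for generic parameters. We have not characterized marginals of $Q[\mathbf Y]$, which may be recoverable when $Q[\mathbf Y]$ is not. Finally, in graphs that mix blurred variables with ordinarily missing ones, we have proved only soundness.
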